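# An Exact Minimax Bound for Combined Cross-Section and Time Series in a Linear Model with Many Unordered Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn, Kuersteiner and Mazzocco justify the Murphy–Topel variance for estimators that combine a time series with a fixed number $T$ of cross-sections of size $n$. Their cross-sectional scores need only be martingale differences in some ordering of the units. We let $T$ grow and leave that ordering unobserved, in a linear regression with an unobserved aggregate shock in each wave. Let $r$ bound the feedback from earlier units to a wave's average regressor. Suppose that the ordering may differ across waves and that $r^2\log T\to0$. Under regularity conditions and a unit variance normalization, the asymptotic minimax squared error is then exactly the Murphy–Topel variance plus $r^2/n$, and the uncorrected two-step estimator attains it. The proof constructs a martingale cross-section with a nonzero slope that, once shuffled, mimics a conditionally i.i.d. experiment with zero slope. For slopes up to a constant times $1/n$ the two laws are identical. A term of order $r^2/n$ remains when all waves share one unknown ordering. It disappears when the ordering is known.

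## 1 Introduction

Empirical studies often pool survey waves, treat the aggregate shock in each wave as a parameter, and take further parameters from a time series. Hahn, Kuersteiner and Mazzocco (2024, henceforth HKM) supply a limit theory for this practice. Andrews (2005) and the companion paper of Hahn, Kuersteiner and Mazzocco (2019) assume that units are independent given the common shocks. HKM instead follow Kuersteiner and Prucha (2013) and assume that the scores are martingale differences when units are added one at a time.

A cross-section has no natural ordering. With a fixed number $T$ of waves this is harmless, because neither the estimator nor its Murphy and Topel (1985) standard error uses the ordering. HKM leave the case of growing $T$ open. This paper shows, in a linear special case, how far their result can be extended by any estimator. The answer depends on a feedback coefficient $r$, which HKM's conditions force to vanish, but at no particular rate.

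Our first contribution is an example. We start from a conditionally i.i.d. randomized experiment with no treatment effect and smooth error and shock densities. We then construct a martingale cross-section with effect $b$ whose shuffled data have exactly the same law when $|b|\le c/n$. For $|b|\le c/\sqrt n$ the distance between the two laws is exponentially small in $1/(nb^2)$.

Our second contribution is the exact minimax risk. Suppose that the ordering is unknown and wave-specific, and that $r^2\log T\to0$. Under the regularity conditions of Section 3 the risk is
$$
\underbrace{\frac1{nT}+\frac{a^2}{\tau}}_{\text{Murphy–Topel}}+\frac{r^2}{n},
$$
where $\tau$ is the length of the time series and $a$ is the loading on its parameter. The ordinary two-step estimator attains this value. No bias correction can therefore lower the worst-case risk, even by a constant factor. The cross-sectional slope can be estimated at rate $\sqrt{nT}$ only when $T=O(r^{-2})$, and this remains true when all waves share one unknown ordering. Without a rate for $r$, no sequence $T\to\infty$ is slow enough.

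The third term is a squared Nickell (1981) bias with the roles of units and periods exchanged. In dynamic panels such a bias can be removed by instruments (Arellano and Bover, 1995; Hayakawa, 2009), by analytical correction (Hahn and Kuersteiner, 2002) or by the jackknife (Dhaene and Jochmans, 2015). All of these use the ordering. Mikusheva, Sølvsten and Jing (2026) treat general clustered data with a known pattern of exclusion restrictions. They also observe that own-observation exogeneity alone leaves no identifying variation in the presence of fixed effects. In our setting the full set of martingale restrictions holds, and only the ordering is unknown.

The closest impossibility results that we know of assume an observed ordering. Khamaru et al. (2021) and Lin et al. (2023) study minimax bounds for regressions with many adaptively chosen regressors. Bonhomme, Dano and Graham (2023) show that feedback can prevent point identification in binary choice panels. In our model, feedback has no first-order cost when the ordering is observed (Theorem 4), so the obstruction is of a different kind.

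Section 2 gives a Gaussian example and Section 3 defines the model. Section 4 contains the main results, and Section 5 applies them to confidence sets. Section 6 treats common and known orderings. Proofs are in the Appendix.

## 2 Reading a Cross-Section Backwards

Consider one wave, $y_i=\beta x_i+\nu+u_i$ for $i=1,\dots,n$, with $n\ge2$ and $|\beta|\le1/(9\sqrt n)$. Define
$$
\Gamma_{ij}=(1-1/n)^{|i-j|},\qquad \Sigma=I_n+\Gamma,\qquad D_{ij}=2\beta(2-\Sigma_{ij})\,1\{j<i\}.
$$
Generate the regressors by
$$
x=Du-2\beta\nu\mathbf 1+\zeta+\xi .\tag{1}
$$
Here $\nu$, $u$ and $\xi$ are standard Gaussian, $\zeta\sim N(0,\Gamma-DD'-4\beta^2\mathbf 1\mathbf 1')$, and all four are independent. Regard $\nu$ and $\zeta$ as common shocks. Since $D$ is strictly lower triangular, each $u_i$ is independent of the common shocks, of $x_i$ and of all earlier units.

Appendix A shows that this model is well defined and that $\operatorname{Var}(x)=\Sigma$,
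$$
\operatorname{Cov}(x_i,y_j)=\beta\operatorname{sgn}(i-j)(2-\Sigma_{ij}),\qquad
\operatorname{Cov}(y_i,y_j)=1+1\{i=j\}-\beta^2\Sigma_{ij}.\tag{2}
$$
These expressions do not change if we reverse the order of the units and replace $\beta$ by $-\beta$. A model with slope $\beta$ read forwards is thus indistinguishable from a model with slope $-\beta$ read backwards, however many independent waves are observed.

The example gives the order of magnitude of the obstruction. It does not give the constant. Its data are also visibly dependent, so one might hope that the problem is absent when the data look like a random sample. Section 4 settles both points for wave-specific orderings.

## 3 Model and Information Structure

The cross-sectional and time series submodels are
$$
y_{it}=\beta x_{it}+\nu_t+u_{it}\quad(i\le n,\ t\le T),\qquad\quad z_s=\rho+\eta_s\quad(T<s\le T+\tau).\tag{3}
$$
Only $(x_{it},y_{it})$ and $z_s$ are observed. The parameter of interest is $\theta=\beta-a\rho$, where $(\beta,\rho)\in\mathbb R^2$ and $a$ is a known constant. If $a\neq0$, both samples are needed. If $a=0$, the target is the cross-sectional slope. The shocks $\nu_t$ are free parameters, and the time series is not assumed to reveal them.

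With Gaussian criterion functions, HKM's estimator is
$$
\hat\theta=\hat\beta-a\bar z,\qquad
\hat\beta=\frac{\sum_{t,i}(x_{it}-\bar x_t)y_{it}}{\sum_{t,i}(x_{it}-\bar x_t)^2}.
$$
Bars denote averages within a wave or over the time series. Ratios with a zero denominator are set to zero.

Let $\mathcal C$ be a $\sigma$-field of common shocks with respect to which $\nu_1,\dots,\nu_T$ are measurable. Put
$$
\mathcal G_{t,i}=\mathcal C\vee\sigma(x_{jt},u_{jt}:j\le i),\qquad p_{it}=E[x_{it}\mid\mathcal G_{t,i-1}],
$$
and fix a constant $K\ge120$.

**Condition 1.** For all $i$, $t$ and $s$:

i) The waves are independent given $\mathcal C$.

ii) $E[u_{it}\mid\mathcal G_{t,i-1},x_{it}]=0$ and $E[u_{it}^2\mid\mathcal G_{t,i-1},x_{it}]\le1$.

iii) $\operatorname{Var}(x_{it}\mid\mathcal G_{t,i-1})\ge1$.

iv) $E x_{it}^6\le K$, $Eu_{it}^4\le K$ and $\sum_{j=2}^nE(p_{jt}-p_{j-1,t})^2\le K$.

v) $E\operatorname{Var}(\bar p_t\mid\mathcal C)\le r^2$.

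vi) Given $\mathcal C$, all waves and the earlier $\eta$'s, $\eta_s$ has mean zero and variance at most one.

Parts (i), (ii) and (vi) imply HKM's martingale restrictions. Independence across waves makes our class smaller, which strengthens the lower bounds. The unit bounds in (ii), (iii) and (vi) fix the scale. Among the upper bounds, only Theorem 4 uses the last inequality in (iv).

Part (v) defines the feedback coefficient $r$. Conditionally independent units have $r=0$, and short-range dependence typically gives $r\asymp n^{-1/2}$. Since $\bar x_t$ is an entry of the sample Hessian, HKM's requirement of a $\mathcal C$-measurable limiting Hessian implies that (v) holds with $r\to0$.

A *model* consists of $(\beta,\rho)$ and a joint law for all the variables. We compare three classes:

- $\mathcal P_{\rm ord}(r)$: Condition 1 holds with the observed labels.
- $\mathcal P_{\rm pan}(r)$: it holds after one unknown nonrandom permutation of the units, common to all waves.
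- $\mathcal P(r)$: it holds after an unknown nonrandom permutation within each wave.

These classes are increasing. The last is the natural one for repeated cross-sections.

All limits are taken as $n\to\infty$, with $T$, $\tau$ and $r$ depending on $n$. Let $\ell_L(x)=\min(x^2,L^2)$ and
$$
R_L(\tilde\theta,\mathcal P,V)=\sup_{P\in\mathcal P}E_P\,\ell_L\big((\tilde\theta-\theta)/\sqrt V\big).
$$
We call a sequence $V$ *the minimax risk over $\mathcal P$, attained by $\theta^*$*, if
$$
\limsup_nR_L(\theta^*,\mathcal P,V)\le1\ \text{ for every }L,\qquad
\lim_{L\to\infty}\liminf_n\inf_{\tilde\theta}R_L(\tilde\theta,\mathcal P,V)\ge1.\tag{4}
$$
The infimum is over all estimators, including those that know $r$. The Murphy–Topel variance is $V_0=1/(nT)+a^2/\tau$.

## 4 Limits to Joint Panel-Time Series Estimation

### 4.1 Martingale Cross-Sections That Look Like Random Samples

This subsection concerns a single wave, and we drop the index $t$.

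**Condition 2.** The densities $f$ and $\pi$ on $\mathbb R$ are positive, and for some $K_0\ge1$:

i) $f$ is symmetric, has a finite fourth moment, and has a holomorphic extension with $|f(u+h)|\le K_0f(u)$ for real $u$ and complex $|h|\le1/K_0$.

ii) $|\pi^{(d)}|\le K_0^d\,\pi$ for all $d\ge1$.

Part (i) holds for the logistic density and for Student densities with more than four degrees of freedom. Appendix B.1 gives a density satisfying (ii). Part (ii) is preserved by rescaling and by convolution with any law, so an arbitrary shock distribution satisfies it after an arbitrarily small perturbation. Let $I_f$ be the Fisher information of $f$ for location.

Fix $\omega\in(0,1/4]$ and let $J=[\frac12-\omega^2,\frac12+\omega^2]$. Define the law $P^0$ of $(x_i,y_i)_{i\le n}$ as follows. Draw $\nu\sim\pi$ and, independently, $\lambda$ uniformly on $J$. Given these, the units are i.i.d., with $x_i\sim\text{Bernoulli}(\lambda)$ and an independent $y_i-\nu\sim f$. This is a randomized experiment with no effect.

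**Theorem 1.** *Assume Condition 2. There are $c,C>0$, depending only on $(f,\pi,\omega)$, with the following property. For every $n$ and $|b|\le c/\sqrt n$ there is a wave $y_i=bx_i+\nu+u_i$, with $x_i\in\{0,1\}$ and a $\sigma$-field $\mathcal C\supset\sigma(\nu)$, such that:*

*(a) Given $\mathcal G_{i-1}$ and $x_i$, the error $u_i$ has mean zero and a density between $(1-Cb^2)f$ and $(1+Cb^2)f$.*

*(b) $|p_i-\frac12|\le\omega/2$, and the sequence $p_1,\dots,p_n$ changes value at most once.*

*(c) The feedback satisfies*
$$
\big(E\operatorname{Var}(\bar p\mid\mathcal C)\big)^{1/2}\le\frac{1+6\omega^2}{4(1-2\omega)}\,|b|\sqrt{nI_f}+C(|b|+nb^2).
$$

*(d) Let $\bar Q_b$ be the law of $(x_i,y_i)_{i\le n}$ after a uniformly random permutation. Then*
$$
\|\bar Q_b-P^0\|_{TV}\le Ce^{-c/(nb^2)},\qquad\text{and}\qquad\bar Q_b=P^0\ \text{ if }|b|\le c/n.
$$

**Proof.** In Appendix B.2. ∎

In the construction, an early group of units is assigned by a fair coin. The assignment probability of the remaining units responds slightly to the early errors. The difficulty is to choose this response so that it matches the entire joint law, and not only a few moments. We first solve the matching problem exactly with a signed measure. We then show that this measure is positive outside an event that is rare, and empty when $|b|\le c/n$.

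**Remark 1.** If $nb^2\to0$, the construction has $\bar x-\lambda^*\to_p0$ for a $\mathcal C$-measurable $\lambda^*$ that is uniform on $J$. By (a) and the martingale law of large numbers, the Hessian and the outer product of the scores then converge to nonsingular functions of $\lambda^*$. These are the $\mathcal C$-measurable limits that HKM require of a wave.

### 4.2 The Minimax Risk

**Theorem 2.** *Let $n,T,\tau\to\infty$ and $r^2\log T\to0$. The minimax risk over $\mathcal P(r)$ is*
$$
V=\frac1{nT}+\frac{a^2}{\tau}+\frac{r^2}{n},
$$
*and $\hat\theta$ attains it. The upper bound in (4) holds under the weaker assumption $r\to0$.*

**Proof.** In Appendix B.3. ∎

**Remark 2.** Let $a=0$ and $r=n^{-1/2}$. For $\log T=o(n)$, the risk is $1+T/n$ times the textbook variance. The familiar incidental parameter threshold $T\asymp n$ thus binds for every estimator. When $a\ne0$, the third term matters only if it is not dominated by $a^2/\tau$.

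## 5 Asymptotic Inference

The least favorable models resemble a random sample. Confidence sets must therefore be wide even when the data really are a random sample.

**Corollary 1.** *Let $n,T,\tau\to\infty$, $r^2\log T\to0$ and $0<\varepsilon<1/4$. There is a model in $\mathcal P_{\rm ord}(0)$, with conditionally i.i.d. units and with distributions that do not depend on the sample sizes, for which the following holds. Every confidence set for $\theta$ with coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P(r)$ has expected Lebesgue measure at least*
$$
(1-\alpha-o(1))\,(1-\varepsilon)\,\frac{2r}{\sqrt n}
$$
*under that model.*

**Proof.** In Appendix C. ∎

In particular, when $r^2/(nV_0)\to\infty$, a pretest for cross-sectional dependence cannot restore intervals of Murphy–Topel length.

A stronger assumption does restore the risk $V_0$. HKM mention the order-invariant moment conditions of Kuersteiner and Prucha (2013). In our model, suppose that $u_{it}$ has mean zero given $\mathcal C$, $x_{it}$ and *all* other units. Then the bias term $B_{\mathcal C}$ in Appendix B.3 is zero. The two assumptions give the same limit theory for fixed $T$, but they can give different rates when $T$ grows.

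## 6 Common and Known Orderings

### 6.1 A Common Ordering

If the same units appear in the same unknown order in every wave, one could try to learn the order from the data. The example of Section 2 shows that this does not improve the worst-case rate.

**Theorem 3.** *Let $n\ge2$, $T,\tau\ge1$ and $0\le r\le1$. The class $\mathcal P_{\rm pan}(r)$ contains two Gaussian models with $\theta=\pm r/(9\sqrt n)$ under which the labeled data have the same law.*

**Proof.** In Appendix A. ∎

**Corollary 2.** *Let $n,T,\tau\to\infty$ and $r\to0$. Over either $\mathcal P_{\rm pan}(r)$ or $\mathcal P(r)$, an estimator with error uniformly $O_p(\sqrt{V_0})$ exists if and only if $r^2/n=O(V_0)$.*

**Proof.** In Appendix C. ∎

For any $T\to\infty$, the choice $r=T^{-1/4}$ has vanishing feedback and rules out uniformly $\sqrt{nT}$-consistent estimation of $\beta$. In this sense HKM's assumption of fixed $T$ cannot be relaxed without a further restriction.

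### 6.2 A Known Ordering

Let $k=\lfloor n^{1/4}\rfloor$. For any array $w_{it}$ and $k<i\le n-k$, define
$$
w^B_{it}=w_{it}-\frac1k\sum_{j=1}^kw_{i-j,t},\qquad w^F_{it}=w_{it}-\frac1k\sum_{j=1}^kw_{i+j,t},
$$
and set both to zero for other $i$. Let
$$
\check\theta=\frac{\sum_{t,i}x_{it}^By_{it}^F}{\sum_{t,i}x^B_{it}x^F_{it}}-a\bar z .
$$
This is a moving-window version of the forward deviations of Arellano and Bover (1995), combined with the backward-demeaned instruments of Hayakawa (2009).

**Theorem 4.** *Let $n,T,\tau\to\infty$. For any sequence $r\ge0$, the minimax risk over $\mathcal P_{\rm ord}(r)$ is $V_0$, and $\check\theta$ attains it.*

**Proof.** In Appendix C. ∎

The term $r^2/n$ in Theorem 2 is therefore exactly the cost of not observing the ordering.

## 7 Summary

With few waves, it does not matter whether the ordering of a martingale cross-section is known. With many waves it can determine the rate of convergence. In the linear model (3), with wave-specific unknown orderings and $r^2\log T\to0$, the Murphy–Topel variance must be increased by exactly $r^2/n$, and the usual estimator is already minimax. The lower bounds carry over to any larger class of models, while the upper bounds are proved only for (3). For a common unknown ordering, or when $r\to0$ but $r^2\log T\not\to0$, we have determined the rate but not the constant.

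# Appendix

## A Details for Section 2 and Proof of Theorem 3

Put $\varphi=1-1/n$, so that $1-\varphi^2\ge1/n$. Since $\Gamma$ is an AR(1) correlation matrix,
$$
w'\Gamma^{-1}w=w_1^2+(1-\varphi^2)^{-1}\sum_{i<n}(w_{i+1}-\varphi w_i)^2 .
$$
This gives $\mathbf 1'\Gamma^{-1}\mathbf 1\le2$. For $w=Dv$ we have $w_1=0$ and
$$
w_{i+1}-\varphi w_i=2\beta\Big[(2-\varphi)v_i+\frac2n\sum_{j<i}v_j\Big].
$$
The vector of these differences has norm at most $8|\beta|\|v\|$. Hence
$$
\big\|\Gamma^{-1/2}(DD'+4\beta^2\mathbf 1\mathbf 1')\Gamma^{-1/2}\big\|\le64n\beta^2+8\beta^2\le1,
$$
and the covariance matrix of $\zeta$ is positive semidefinite.

By (1), $\operatorname{Var}(x)=\Sigma$ and
$$
\operatorname{Cov}(x_i,y_j)=\beta\Sigma_{ij}-2\beta+D_{ij},
$$
$$
\operatorname{Cov}(y_i,y_j)=\beta^2\Sigma_{ij}+1+1\{i=j\}-4\beta^2+\beta(D_{ij}+D_{ji}).
$$
Since $\Sigma_{ii}=2$, we have $D_{ij}+D_{ji}=2\beta(2-\Sigma_{ij})$ for all $i,j$. This proves (2).

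Take $T$ independent waves with $\beta=\pm r/(9\sqrt n)$ and an independent i.i.d. $N(0,1)$ time series. Let $\mathcal C$ be generated by all the $\nu_t$ and $\zeta_t$. In each wave $p=x-\xi$, which has covariance matrix $\Gamma$. Therefore
$$
Ex_i^6=120,\qquad\sum_iE(p_i-p_{i-1})^2\le2,\qquad\operatorname{Var}(\bar p\mid\mathcal C)=\frac{\|D'\mathbf 1\|^2}{n^2}\le16n\beta^2\le r^2 .
$$
The other parts of Condition 1 are immediate. Now reverse the labels in the model with the negative slope. By (2), the two centered Gaussian laws of the data coincide. ∎

## B Proofs for Section 4

### B.1 Auxiliary Results

We first exhibit a density satisfying Condition 2(ii). Let $S(v)=(\sin v/v)^8$ and $\pi(v)\propto S(v)+S(v+1)$. The two sines have no common zero, so $\pi(v)\ge c(1+|v|)^{-8}$. The function $S$ is entire, with $|S(z)|\le Ce^{8|\operatorname{Im}z|}(1+|z|)^{-8}$. Cauchy's estimate on a circle of radius $d$ gives $|S^{(d)}(v)|\le Ce^{8d}(1+d)^8(1+|v|)^{-8}$, as required.

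Write $\lambda_1=\lambda$ and $\lambda_0=1-\lambda$. Let $\langle\phi,\chi\rangle$ be the average of $\phi\chi$ over $J$, and give $C(J)$ the supremum norm. The next lemma recovers the value of a symmetric polynomial at $(0,1)$ while keeping its first argument in $J$. The use of a polynomial expansion for this purpose is in the spirit of Bernstein's theorem on separately analytic functions.

**Lemma 1.** *Let $g\in C(J)$ satisfy $\langle\lambda_x,g-x\rangle=0$ for $x=0,1$. There are $A\ge1$ and linear operators $\mathcal T_d$ on $C(J)$, with $\mathcal T_0$ the identity, $\mathcal T_11=g$ and $\|\mathcal T_d\|\le A^d$, such that*
$$
\sum_d\langle\mathcal T_d\phi,\Psi_d\rangle=\langle\phi,1\rangle\,\Psi(0,1)\tag{5}
$$
*for every $\phi\in C(J)$ and every polynomial $\Psi(\lambda,\mu)=\sum_d\Psi_d(\lambda)(1-\mu)^d$ that is symmetric in $(\lambda,\mu)$.*

**Proof.** Let $e_0=1,e_1,\dots$ be the orthonormal Legendre polynomials on $J$. Their three-term recurrence gives $\sup_{[0,1]}|e_l|\le A_0^l$ for some $A_0\ge1$. For $j\le l$ put
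$$
e_{jl}(\lambda,\mu)=\frac{e_j(\lambda)e_l(\mu)+e_l(\lambda)e_j(\mu)}{1+1\{j=l\}},\qquad
c_{jl}(\phi)=\big\langle\phi,\ e_{jl}(0,1)-e_{jl}(\cdot,1)\big\rangle .
$$
Then $c_{00}=0$ and $|c_{jl}(\phi)|\le4A_0^{2l}\|\phi\|$. Let $\mathcal T_0^0$ be the identity, and for $d\ge1$ let
$$
\mathcal T_d^0\phi=\sum_{0\le j\le l\le d}c_{jl}(\phi)\,\langle(1-\cdot)^d,e_l\rangle\,e_j .
$$
This operator has norm at most $4(d+1)^2A_0^{3d}$.

A symmetric $\Psi$ can be written as $\sum_{j\le l}\Psi_{jl}e_{jl}$, where $\Psi_{jl}=\sum_{d\ge l}\langle\Psi_d,e_j\rangle\langle(1-\cdot)^d,e_l\rangle$. Hence
$$
\sum_{d\ge1}\langle\mathcal T_d^0\phi,\Psi_d\rangle=\sum_{j\le l}c_{jl}(\phi)\Psi_{jl}=\langle\phi,\Psi(0,1)-\Psi_0\rangle .
$$
So the operators $\mathcal T_d^0$ satisfy (5).

It remains to arrange $\mathcal T_11=g$. Apply (5) with $\phi=1$ to $\Psi=-\lambda\mu$ and to $\Psi=(1-\lambda)(1-\mu)$. This gives $\langle\lambda_x,\mathcal T_1^01-x\rangle=0$ for $x=0,1$. Thus $\chi=g-\mathcal T_1^01$ is orthogonal to $e_0$ and $e_1$. Define
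$$
\Lambda(\lambda,\mu)=\frac{\chi(\lambda)e_1(\mu)-e_1(\lambda)\chi(\mu)}{\langle1-\cdot,e_1\rangle},\qquad
(\mathcal T_d\phi)(\lambda)=(\mathcal T_d^0\phi)(\lambda)+\langle\phi,1\rangle\langle\Lambda(\lambda,\cdot),(1-\cdot)^d\rangle .
$$
The added term is zero for $d=0$, equals $\langle\phi,1\rangle\chi$ for $d=1$, and has operator norm bounded uniformly in $d$. It contributes nothing to (5), because $\Lambda$ is antisymmetric and $\Psi$ is symmetric. ∎

**Lemma 2.** *Assume Condition 2(ii), let $g$ and $A$ be as in Lemma 1, and let $0<|b|\le1/(4AK_0)$. There are real continuous functions $m_d(\lambda,v)$ on $J\times\mathbb R$, smooth in $v$, such that*
$$
|\partial_v^jm_d|\le2(A|b|)^dK_0^j\pi,\qquad|m_0-\pi|\le C|b|\pi,\qquad|m_1-bg\pi|\le Cb^2\pi,\tag{6}
$$
$$
\sum_{d\ge0}\frac{(-1)^d}{d!}\,\partial_v^dm_d(\lambda,v)=\pi(v).\tag{7}
$$
*For $\Phi(\delta)$ holomorphic on a neighborhood of $\mathbb D=\{|\delta|\le2A|b|\}$, define $\mathcal L\Phi=\sum_dm_d(\lambda,v)\Phi^{(d)}(0)/d!$. Then*
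$$
|\mathcal L\Phi|\le4\pi(v)\sup_{\mathbb D}|\Phi|.\tag{8}
$$
*Finally, let $\gamma_x=\lambda_x(\delta-bx)$. The function $\tilde\pi(v)=\langle m_0(\cdot,v),1\rangle$ integrates to one, and for every polynomial $F$,*
$$
\big\langle\mathcal L\,F(\gamma_0,\gamma_1),1\big\rangle=\tilde\pi(v)\,F(0,0).\tag{9}
$$

**Proof.** Set $\phi_0=1$ and
$$
\phi_l=-\sum_{d=1}^l\frac{(-1)^d}{d!}\mathcal T_d\phi_{l-d}\qquad(l\ge1).
$$
Since $e^{1/2}-1<1$, induction gives $\|\phi_l\|\le(2A)^l$. Define
$$
m_0=\sum_{l\ge0}b^l\phi_l(\lambda)\pi^{(l)}(v),\qquad m_d(\cdot,v)=b^d\,\mathcal T_d\,m_0(\cdot,v).
$$
Summing geometric series gives (6). On the left of (7), the coefficient of $b^l\pi^{(l)}$ vanishes for $l\ge1$ by the definition of $\phi_l$. Cauchy's estimate and (6) give (8). We have $\int\tilde\pi=1$ because $\int\pi^{(l)}=0$ for $l\ge1$.

For (9), substitute $\delta=b(1-\mu)$. Then
$$
\gamma_0=b(1-\lambda)(1-\mu),\qquad\gamma_1=-b\lambda\mu .
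$$
Both are symmetric in $(\lambda,\mu)$ and vanish at $(0,1)$. Hence $\Psi=F(\gamma_0,\gamma_1)$ is symmetric, and $\Psi(0,1)=F(0,0)$. Moreover $\mathcal LF(\gamma_0,\gamma_1)=\sum_d(\mathcal T_dm_0)\Psi_d$. Now apply (5). ∎

### B.2 Proof of Theorem 1

For $b=0$ use the model defining $P^0$. Let $b\ne0$. All constants, including those in $O(\cdot)$, depend only on $(f,\pi,\omega)$, and $c$ is decreased as needed.

**Step 1: Choice of $g$.** The average of $\lambda(1-\lambda)$ over $J$ lies strictly between $0$ and $1/4$. We can therefore choose $W\in C^1(J)$, vanishing at both endpoints, with $-\frac14\le W\le0$ and $\int_J[W+\lambda(1-\lambda)]\,d\lambda=0$. Put $g=W'+\lambda$. Let $w_x$ be the antiderivative of $\lambda_x(g-x)$ that vanishes at $\min J$. Integration by parts gives
$$
w_x(\lambda)=\lambda_xW(\lambda)+(-1)^x\int_{\min J}^\lambda[W(\mu)+\mu(1-\mu)]\,d\mu .
$$
Thus $w_x(\max J)=0$, so Lemmas 1 and 2 apply to $g$. Also
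$$
|w_x|\le\tfrac14\big(\tfrac12+\omega^2\big)+\tfrac14\cdot2\omega^2=\tfrac18(1+6\omega^2).\tag{10}
$$

**Step 2: An exact signed solution.** Let $\psi=-f'/f$ and $R(u,h)=f(u-h)-f(u)+hf'(u)$. Cauchy's estimate gives $|f^{(d)}|\le d!K_0^{d+1}f$. So $\psi$ is bounded, and for complex $|h|\le1/(2K_0)$,
$$
|R(u,h)|\le C|h|^2f(u),\qquad\int R(u,h)\,du=\int uR(u,h)\,du=0.\tag{11}
$$
The two integrals vanish term by term in the Taylor series in $h$.

Put $\kappa=\frac12-\omega$. For $\delta\in\mathbb D$ define an early and a late factor,
$$
F^{\rm e}(x,u)=\big(\kappa+\gamma_x\psi(u)\big)f(u),\qquad
F^{\rm l}(x,u)=(\lambda_x-\kappa)f(u)+\lambda_xR(u,\delta-bx).
$$
They satisfy
$$
F^{\rm e}(x,u)+F^{\rm l}(x,u)=\lambda_xf(u+bx-\delta).\tag{12}
$$
For $M\in\{0,\dots,n\}$, define
$$
q=\binom nM\mathcal L\Big[\prod_{i\le M}F^{\rm e}(x_i,u_i)\prod_{i>M}F^{\rm l}(x_i,u_i)\Big],
$$
$$
q^0=\binom nM\pi(v)\prod_{i\le M}\kappa f(u_i)\prod_{i>M}(\lambda_{x_i}-\kappa)f(u_i).
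$$
These are real functions of $(v,M,\lambda,x,u)$. The reference measure is Lebesgue measure for $v$ and $u$, counting measure for $M$ and $x$, and the uniform probability on $J$ for $\lambda$. The function $q^0$ is a positive probability density. By (8) and (11), $|q|/q^0$ is bounded for each $n$, and $\mathcal L$ commutes with integration over the $u_i$.

Set $y_i=v+bx_i+u_i$. Sum $q$ over $M$ and average over permutations of the units. By (12) the result is $\mathcal L[H(v+\delta)]$, where $H(v)=\prod_i\lambda_{x_i}f(y_i-v)$. Integration by parts and (7) give
$$
\int\mathcal L[H(v+\delta)]\,dv=\sum_d\frac1{d!}\int m_dH^{(d)}\,dv=\int\pi(v)H(v)\,dv .
$$
These operations are justified by (6), the bound $|H^{(d)}|\le d!K_0^{n+d}H$, the boundedness of $H$, and the fact that $\pi$ vanishes at infinity. Averaging over $\lambda$ gives the density of $P^0$. Hence *the shuffled observable marginal of $q$ is exactly $P^0$*.

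**Step 3: Positivity.** Define
$$
S_x=\sum_{i\le M}1\{x_i=x\}\psi(u_i),\qquad Z=|b|(|S_0|+|S_1|).
$$
For $M\le j\le n$ let
$$
U_j=\prod_{i\le M}\frac{F^{\rm e}(x_i,u_i)}{\kappa f(u_i)}\prod_{M<i\le j}\frac{F^{\rm l}(x_i,u_i)}{(\lambda_{x_i}-\kappa)f(u_i)},
$$
so that $q=q^0\,\mathcal LU_n/\pi$. On $\mathbb D$ we have $|\gamma_x|\le C|b|$, and $\lambda_x-\kappa\ge\omega-\omega^2$. Hence, uniformly on $\mathbb D$,
$$
\log U_M=\frac{\gamma_0S_0+\gamma_1S_1}\kappa+O(nb^2),\qquad\frac{U_j}{U_{j-1}}=1+O(b^2)\quad(j>M).\tag{13}
$$
Write $\mathcal LU_j=m_0+\mathcal L(U_j-1)$. By (6), (8) and (13),
$$
|\mathcal LU_j/\pi-1|\le C(|b|+Z+nb^2)e^{CZ}.\tag{14}
$$
Choose $c_0$ and $c$ so small that $\frac12\le\tilde\pi/\pi\le2$ and the right side of (14) is at most $\frac12$ on $G=\{Z\le c_0\}$. The event $G$ depends only on $\mathcal E=(v,M,(x_i,u_i)_{i\le M})$. Define the positive function
$$
q^*=q\,1_G+(\tilde\pi/\pi)\,q^0\,1_{G^c}.
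$$

By (11), each late factor has total mass $2\omega$ for every $\delta$. Integrate out the late units and then $\lambda$. On $G$ we use (9), which applies because $U_M$ is a polynomial in $(\gamma_0,\gamma_1)$ with constant term one. Both on $G$ and on $G^c$ the result is
$$
\tilde\pi(v)\binom nM(2\omega)^{n-M}\prod_{i\le M}\kappa f(u_i).
$$
So $q^*$ is a probability density. Under it, $v\sim\tilde\pi$ and $M\sim\text{Binomial}(n,2\kappa)$ are independent. Given these, the early units are i.i.d., with $x_i$ a fair coin and an independent $u_i\sim f$. This is our model, with aggregate shock $\nu=v$.

**Step 4: Parts (a) and (b).** Given $\mathcal E$, the density of $\lambda$ relative to the uniform law is $h=\mathcal LU_M/\tilde\pi>0$ on $G$, and $h=1$ on $G^c$. Define
$$
\lambda^*=\min J+\int_{\min J}^\lambda h(\mu)\,d\mu,\qquad\mathcal C=\sigma(v,M,\lambda^*).
$$
Then $\lambda^*$ is uniform on $J$ and independent of $\mathcal E$, and $\sigma(\mathcal E,\lambda^*)=\sigma(\mathcal E,\lambda)$. The early units therefore keep their i.i.d. law given $\mathcal C$. They satisfy (a), and $p_i=\frac12$ for $i\le M$.

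For $i>M$, on $G$, the density of $(x_i,u_i)$ given $\mathcal G_{i-1}$ is
$$
\frac{\mathcal L[U_{i-1}F^{\rm l}(x_i,u_i)]}{2\omega\,\mathcal LU_{i-1}}
=\frac{\lambda_{x_i}-\kappa}{2\omega}f(u_i)+\frac{\lambda_{x_i}\,\mathcal L[U_{i-1}R(u_i,\delta-bx_i)]}{2\omega\,\mathcal LU_{i-1}} .
$$
On $G^c$ only the first term is present. By (8), (11), (13) and (14), the second term is $O(b^2)f(u_i)$. For each value of $x_i$, it integrates to zero against both $1$ and $u_i$. This proves (a). It also shows that
$$
p_i=\frac{\lambda-\kappa}{2\omega}=\frac12+\frac{\lambda-1/2}{2\omega}\qquad(i>M),\tag{15}
$$
which proves (b).

**Step 5: Part (c).** By (6),
$$
\mathcal L\gamma_x=\lambda_x(m_1-bxm_0)=b\lambda_x(g-x)\pi+O(b^2\pi).
$$
Combining this with (8) and (13), we obtain on $G$
$$
h-1=\frac b\kappa\sum_xS_x\lambda_x(g-x)+O(|b|+Z^2+nb^2).
$$
Integrate from $\min J$ to $\lambda$. This first shows that $\lambda^*-\lambda=O(|b|+Z+nb^2)$. Since $w_x$ is Lipschitz, it then gives
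$$
\lambda^*-\lambda=\frac b\kappa\sum_xS_xw_x(\lambda^*)+O(|b|+Z^2+nb^2).\tag{16}
$$
On $G^c$ we have $\lambda^*=\lambda$ and $Z\le Z^2/c_0$, so (16) holds there too.

Given $\mathcal C$, the sums $S_0$ and $S_1$ are centered and uncorrelated, each with variance $MI_f/2$. Also $E[Z^4\mid\mathcal C]\le Cn^2b^4$. By (10) and (16),
$$
E[(\lambda-\lambda^*)^2\mid\mathcal C]^{1/2}\le\frac{1+6\omega^2}{8\kappa}\,|b|\sqrt{nI_f}+C(|b|+nb^2).
$$
By (15),
$$
\bar p=\frac12+\frac{n-M}{2\omega n}\Big(\lambda-\frac12\Big).
$$
The factor $(n-M)/(2\omega n)$ is $\mathcal C$-measurable and within $Cn^{-1/2}$ of one in $L_2$. Since $8\kappa=4(1-2\omega)$, part (c) follows. The same two displays give $\bar p-\lambda^*\to_p0$ when $nb^2\to0$, as used in Remark 1.

**Step 6: Part (d).** By Step 2 and (14),
$$
\|\bar Q_b-P^0\|_{TV}\le\int|q^*-q|\le C\,E_{q^0}\big[e^{CZ}1\{Z>c_0\}\big].
$$
Under $q^0$ and given $M$, each $S_x$ is a sum of at most $n$ bounded, centered, independent variables. Hoeffding's inequality gives $P_{q^0}(Z>z)\le4\exp(-c_1z^2/(nb^2))$. In particular $E_{q^0}e^{2CZ}$ is bounded. The Cauchy–Schwarz inequality now gives the first claim.

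If $n|b|\sup|\psi|\le c_0$, then $G^c$ is empty. In that case $q^*=q$ and $\bar Q_b=P^0$. ∎

### B.3 Proof of Theorem 2

**(a) Upper bound.** Assume only $r\to0$. Since $\hat\theta$ ignores the labels, we may work in $\mathcal P_{\rm ord}(r)$. All remainders below are uniform over that class. Define
$$
\mu_t=E[\bar x_t\mid\mathcal C],\qquad d_t=\bar x_t-\mu_t,\qquad\xi_{it}=x_{it}-p_{it}.
$$
Then $d_t=(\bar p_t-E[\bar p_t\mid\mathcal C])+\bar\xi_t$. So $\|d_t\|_2\le r+Cn^{-1/2}$ and $\|d_t\|_6\le C$, and interpolation gives $\max_t\|d_t\|_4\to0$.

Write $\hat\beta-\beta=(N_1-N_2)/\hat\Omega$, where
$$
N_1=\frac1{nT}\sum_{t,i}(x_{it}-\mu_t)u_{it},\qquad N_2=\frac1T\sum_td_t\bar u_t,\qquad
\hat\Omega=\frac1{nT}\sum_{t,i}(x_{it}-\mu_t)^2-\frac1T\sum_td_t^2 .
$$
Let $\Omega=(nT)^{-1}\sum_{t,i}E[(x_{it}-\mu_t)^2\mid\mathcal C]$. Condition 1(iii) gives $\Omega\ge1$. By (i), (iv) and $T\to\infty$, we have $\hat\Omega=\Omega+o_p(1)$. By (i) and (ii),
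$$
E[N_1\mid\mathcal C]=0,\qquad E[N_1^2\mid\mathcal C]\le\Omega/(nT).
$$

Next, $E[\xi_{it}u_{jt}\mid\mathcal C]=0$ for all $i,j$. For $j\ge i$ this follows from (ii), and for $j<i$ from the definition of $\xi_{it}$. Hence
$$
E[d_t\bar u_t\mid\mathcal C]^2\le\operatorname{Var}(\bar p_t\mid\mathcal C)/n,
$$
and $B_{\mathcal C}=E[N_2\mid\mathcal C]$ satisfies $EB_{\mathcal C}^2\le r^2/n$. Burkholder's inequality gives $\|\bar u_t\|_4\le Cn^{-1/2}$. By (i),
$$
E(N_2-B_{\mathcal C})^2\le T^{-2}\sum_t\|d_t\|_4^2\|\bar u_t\|_4^2=o\big(1/(nT)\big).
$$
Therefore
$$
\hat\theta-\theta=\frac{N_1}\Omega-\frac{B_{\mathcal C}}\Omega-a\bar\eta+o_p(\sqrt V).
$$
The three leading terms are orthogonal. Their second moments are at most $1/(nT)$, $r^2/n$ and $a^2/\tau$. Since $\ell_L$ is bounded and Lipschitz, the upper bound in (4) follows.

**(b) Least favorable models.** Fix $\varepsilon\in(0,1/4)$. Let $f$ be a scaled Student density with variance less than one, fourth moment at most four, and $I_f\le1+\varepsilon$. This is possible with sufficiently many degrees of freedom. Let $\pi$ satisfy Condition 2(ii). Put $\sigma^2=1/(1-\omega^2)$, and choose $\omega$ so small that
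$$
\sigma^2\le1+\varepsilon,\qquad\sigma^2\,\frac{1+6\omega^2}{1-2\omega}\sqrt{I_f}\,(1-\varepsilon)<1.\tag{17}
$$

Let $B=(1-\varepsilon)r/\sqrt n$. For $|\Delta|\le B$, take $T$ independent waves from Theorem 1 with $b=2\sigma\Delta$. Recode the regressor as $\sigma(2x-1)$. The slope becomes $\Delta$, and the shock moves by a constant. Add $\beta_0$ times the new regressor to the outcome, and append an independent i.i.d. $N(\rho,1)$ time series. The resulting model has $\theta=\theta_0+\Delta$, where $\theta_0=\beta_0-a\rho$.

For large $n$ all these models satisfy Condition 1. Parts (i) and (vi) hold by construction. Parts (ii)–(iv) follow from Theorem 1(a) and (b). For (v), recoding multiplies the bound in Theorem 1(c) by $2\sigma$. By (17) the leading term is then at most a fixed fraction of $r$, and the remainder is $O(r/\sqrt n+r^2)=o(r)$.

Apply the same operations to $P^0$, and call the result $P_{\beta_0,\rho}$. This model has conditionally i.i.d. units and belongs to $\mathcal P_{\rm ord}(0)$.

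Every wave-by-wave relabeling of the model with $\theta=\theta_0+\Delta$ belongs to $\mathcal P(r)$. By Theorem 1(d), the average of the resulting data laws is within total variation distance
$$
CT\exp(-c/r^2)\to0\tag{18}
$$
of $P_{\beta_0,\rho}$, uniformly in $(\beta_0,\rho,\Delta)$. The convergence uses $r^2\log T\to0$.

**(c) Lower bound.** For $L\ge5$ and $|h|\le1$,
$$
\tfrac12\big[\ell_L(x+h)+\ell_L(x-h)\big]\ge\ell_{L/2}(x)+h^2 .
$$
Indeed, the left side equals $x^2+h^2$ if $|x|\le L-1$. Otherwise it is at least $(L-2)^2\ge L^2/4+1$.

Bound the supremum in $R_L$ below by the average over $\Delta=\pm B$ and over relabelings. By (18) and $V_0\le V$, every estimator satisfies
$$
R_L(\tilde\theta,\mathcal P(r),V)\ge\frac{B^2}V+\frac{V_0}V\sup_{\beta_0,\rho}E_{P_{\beta_0,\rho}}\,\ell_{L/2}\Big(\frac{\tilde\theta-\theta_0}{\sqrt{V_0}}\Big)-o(1),\tag{19}
$$
with a remainder that does not depend on the estimator.

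Now reveal the shocks $\nu_t$ in $P_{\beta_0,\rho}$. Since $f$ is symmetric and $x_{it}=\pm\sigma$, the variables $(y_{it}-\nu_t)/x_{it}$ are independent of the shocks and regressors. They form an i.i.d. location sample of size $nT$, with information $\sigma^2I_f\le(1+\varepsilon)^2$.

We use Hájek's (1972) asymptotic minimax theorem in the following form. Consider independent growing samples from fixed location families with finite Fisher information, and a normalized linear combination of their locations whose information bound converges to $s^2$. Under a bounded symmetric bowl-shaped loss $\ell$, the lower limit of the maximal risk of any sequence of estimators is at least $E\ell(sN)$, where $N\sim N(0,1)$.

Applying this along subsequences on which $nTV_0$ converges in $[1,\infty]$ gives
$$
\liminf_n\inf_{\tilde\theta}\sup_{\beta_0,\rho}E_{P_{\beta_0,\rho}}\,\ell_{L/2}\Big(\frac{\tilde\theta-\theta_0}{\sqrt{V_0}}\Big)\ge E\,\ell_{L/2}\Big(\frac N{1+\varepsilon}\Big).\tag{20}
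$$
By (19) and (20),
$$
\liminf_n\inf_{\tilde\theta}R_L(\tilde\theta,\mathcal P(r),V)\ge\min\Big\{(1-\varepsilon)^2,\ E\,\ell_{L/2}\Big(\frac N{1+\varepsilon}\Big)\Big\}.
$$
Let $L\to\infty$ and then $\varepsilon\to0$. ∎

## C Proofs for Sections 5 and 6

**Proof of Corollary 1.** Use the model $P_{0,0}$ of Appendix B.3(b). Average the coverage requirement over relabelings and apply (18). Under $P_{0,0}$, the confidence set then contains $\Delta$ with probability at least $1-\alpha-o(1)$, uniformly in $|\Delta|\le B$. Integrating over $\Delta$, as in Pratt (1961), gives the result. ∎

**Proof of Corollary 2.** If $r^2/n=O(V_0)$, the upper bound in Theorem 2 shows that $\hat\theta-\theta=O_p(\sqrt{V_0})$ uniformly over $\mathcal P(r)$. Conversely, under one of the two models in Theorem 3, any estimator errs by at least $r/(9\sqrt n)$ with probability at least one half. ∎

**Proof of Theorem 4.** The lower bound is (20), because $P_{\beta_0,\rho}\in\mathcal P_{\rm ord}(0)$.

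For the upper bound, let $\|w\|^2=(nT)^{-1}\sum_{t,i}Ew_{it}^2$ and $\xi=x-p$. A moving average of $k$ values of the martingale difference $\xi$ has norm $O(k^{-1/2})$. By Condition 1(iv), differences of $p$ at lags up to $k$ have norm $O(kn^{-1/2})$. The $2k$ edge positions contribute $O(\sqrt{k/n})$. Hence, uniformly over $\mathcal P_{\rm ord}(r)$,
$$
\|x^B-\xi\|+\|x^F-\xi\|\to0 .
$$
It follows from this and Condition 1(i), (iii) and (iv) that
$$
\frac1{nT}\sum_{t,i}x^B_{it}x^F_{it}=\Omega_\xi+o_p(1),\qquad\Omega_\xi=\frac1{nT}\sum_{t,i}E[\xi_{it}^2\mid\mathcal C]\ge1 .
$$

The forward difference removes $\nu_t$, so $y^F=\beta x^F+u^F$. Rearranging the sum gives
$$
\sum_ix^B_{it}u^F_{it}=\sum_iw_{it}u_{it},\qquad w_{it}=x_{it}^B-\frac1k\sum_{j=1}^kx^B_{i-j,t}.
$$
The weight $w_{it}$ depends only on $x_{1t},\dots,x_{it}$, and $\|w-\xi\|\le2\|x^B-\xi\|+O(k^{-1/2})\to0$. By Condition 1(i) and (ii),
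$$
\check\theta-\theta=\frac{1}{nT\,\Omega_\xi}\sum_{t,i}\xi_{it}u_{it}-a\bar\eta+o_p(\sqrt{V_0}).
$$
The two leading terms are orthogonal, with second moments at most $1/(nT)$ and $a^2/\tau$. ∎
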